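\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Convexity of level sets in inverse iteration with shift:\\ a sharp angle condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inverse iteration with a shift below the first Dirichlet eigenvalue $\lambda_1$, started from the unit function, approximates the first eigenfunction, which is log-concave on a convex domain. We ask whether the iterates share this shape. On a convex polygon, for fixed $n$ and all shifts sufficiently close to $\lambda_1$, we prove that the $n$th iterate has convex superlevel sets if and only if every angle is at least $\pi/(6n-1+4\sqrt{n(2n-1)})$. We also find the critical angles for log-concavity and for all negative powers of concavity. In particular, for $\sigma$ just below $\lambda_1$, the Dirichlet solution of $-\Delta\phi=1+\sigma\phi$ on a convex polygon is quasiconcave exactly when all angles are at least $20^\circ$, and log-concave exactly when they are at least $36^\circ$. The necessary condition extends to all bounded convex domains in $\R^N$ through their tangent cones. Finally, the largest fraction of $\lambda_1$ below which the first iterate is quasiconcave on all such domains has order $1/N$.
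\end{abstract}

\section{Introduction}

In \cite{BEGM}, Biezuner, Ercole, Giacchini and Martins compute Dirichlet eigenfunctions of a bounded domain $\Omega\subset\R^N$ by repeatedly inverting the shifted operator $\Delta_\sigma=\Delta+\sigma I$. They prove that the normalized iterates converge uniformly. Their experiments start from the unit function, usually with a shift slightly below the desired eigenvalue. For the first eigenvalue $\lambda_1$ this is the process
\begin{equation}\label{iter}
\phi_0=1,\qquad
\begin{cases}-\Delta_\sigma\phi_{k+1}=\phi_k&\text{in }\Omega,\\
\phi_{k+1}=0&\text{on }\partial\Omega,\end{cases}
\qquad 0<\sigma<\lambda_1 .
\end{equation}

Here we ask whether the functions $\phi_n$ have convex superlevel sets when $\Omega$ is convex. There is good reason to expect this. At $\sigma=0$ the first iterate is the torsion function, whose square root is concave by the theorems of Makar-Limanov \cite{ML} and Kennington \cite{Ke}. As $\sigma\uparrow\lambda_1$, each normalized iterate tends uniformly to the first eigenfunction, which is log-concave by the theorem of Brascamp and Lieb \cite{BL}. Nevertheless, the answer depends on the corners of $\Omega$.

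For $p\in[-\infty,0]$, a positive function $w$ is called \emph{$p$-concave} if $\log w$ is concave ($p=0$), if $w^p$ is convex ($-\infty<p<0$), or if its superlevel sets are convex ($p=-\infty$). The last property is \emph{quasiconcavity}. Put $\kappa=|p|/(1+|p|)\in[0,1]$ and
\begin{equation}\label{crit}
\beta_{n,p}=1+\Big(\sqrt{(1+\kappa)(2n-1)}+\sqrt{1+\kappa(2n-1)}\Big)^2 .
\end{equation}
Our main result is Theorem \ref{main}. It states that, on a convex polygon and for all $\sigma$ sufficiently close to $\lambda_1$,
\[
\phi_n\text{ is $p$-concave}\quad\Longleftrightarrow\quad
\text{every interior angle is at least }\pi/\beta_{n,p}.
\]
For $n=1$ we have $\beta_{1,p}=5+4\kappa$, so the critical angle is $20^\circ$ for quasiconcavity and $36^\circ$ for log-concavity. The necessity part has a version for every bounded convex domain in every dimension (Theorem \ref{loss}).

The value $20^\circ$ arises as follows. Near a vertex of angle $\pi/\beta$, with $\beta>2$, the function $\phi_1$ is essentially the sum of two homogeneous terms. One has degree $2$ and comes from the starting function. The other has degree $\beta$ and comes from the eigenfunction. After rescaling, the normal derivative on a side is $g(s)=s+s^{\beta-1}$. The nearby level curves are asymptotic to graphs of small multiples of $1/g$, and $1/g$ is convex precisely when $\beta\le9$. Most of our work goes into showing that there is no other obstruction. At the critical angle the leading term degenerates, and the next terms of the expansion decide the question.

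Convexity of level sets for $-\Delta v=f(v)$ has a large literature, surveyed in \cite{Z2}. Hamel, Nadirashvili and Sire \cite{HNS} gave counterexamples on convex domains for specially constructed $f$. Zhang \cite{Z1} recently gave stable counterexamples for $f(v)=\exp v$ and for $f(v)=(1+v)^m$ with $m>1$. That construction uses a fold in the branch of one-dimensional solutions, and there is no fold when $m=1$, which is the case of $\phi_1$. In the positive direction, Hamel and Nadirashvili \cite{HN} obtain log-concavity on strictly convex domains for equations close to the eigenvalue equation. The work closest to ours in method is that of Andrews, Clutterbuck and Hauer \cite{ACH}, who use perturbation and corner asymptotics to disprove log-concavity of Robin ground states on polytopes. The competition between the eigenfunction and the source at a corner is also known from the failure of the anti-maximum principle \cite{Bi}. We have not found in the literature a sharp geometric criterion for concavity of the functions (\ref{iter}), even for $n=1$.

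Section \ref{S2} fixes the notation and introduces the homogeneous profiles. Section \ref{S3} proves the necessary condition. Section \ref{S4} gives expansions at a vertex that are uniform in the shift, and Section \ref{S5} uses them to prove the main theorem. Section \ref{S6} determines the order in $N$ of the range of shifts for which $\phi_1$ is always quasiconcave. Sections \ref{S7} and \ref{S8} contain examples and comments.

\section{Definition of the iterates and of their corner profiles}\label{S2}

Throughout, $\Omega\subset\R^N$ is a bounded convex domain, $N\ge2$, and $n\ge1$ and $p\in[-\infty,0]$ are fixed. Positive constants $c,C$ do not depend on $\sigma\in(0,\lambda_1)$. The iterates are positive in $\Omega$ and continuous on $\overline\Omega$.

Let $e>0$ be the orthogonal projection of $1$ on the first eigenspace. Define
\begin{equation}\label{dec}
\psi_k=(-\Delta_\sigma)^{-k}(1-e),\qquad \delta=(\lambda_1-\sigma)^n,\qquad
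w=\delta\phi_n=e+\delta\psi_n .
\end{equation}
Up to normalization, this is the decomposition used in \cite{BEGM}. We have $\|\psi_k\|_2\le(\lambda_2-\lambda_1)^{-k}|\Omega|^{1/2}$. The standard $L^\infty$ estimate for the Dirichlet problem and induction then give
\begin{equation}\label{bdd}
\|\psi_k\|_\infty\le C\qquad(0\le k\le n).
\end{equation}

Place a point of $\partial\Omega$ at the origin. Its tangent cone is $\Gamma=\bigcup_{r>0}r^{-1}\Omega$. Write the first Dirichlet eigenvalue of the spherical domain $\Sigma=\Gamma\cap S^{N-1}$ as $\beta(\beta+N-2)$, with $\beta\ge1$. We call $\beta$ the \emph{exponent} of the point. If $q>0$ is the corresponding eigenfunction and $\rho=|x|$, then
\[
Q=\rho^\beta q
\]
is harmonic in $\Gamma$. Put $f_0=P_0=1$. For integers $1\le k<\beta/2$, the coercive problem
\[
-\Delta_\Sigma f_k-2k(2k+N-2)f_k=f_{k-1},\qquad f_k=0\ \text{ on }\partial\Sigma,
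\]
has a unique solution, which is positive. Thus $P_k=\rho^{2k}f_k$ satisfies $-\Delta P_k=P_{k-1}$ and vanishes continuously on $\partial\Gamma$.

When $\beta>2n$ we write
\begin{gather*}
a=2n-1,\qquad b=\beta-1,\qquad V(h)=(h-a)(b-h),\\
G(h)=h+\kappa h^2-V(h)=(1+\kappa)h^2-(a+b-1)h+ab .
\end{gather*}
The minimum of $G$ is attained at $h_*=(a+b-1)/(2+2\kappa)>0$.

\begin{lemma}\label{poly}
Let $\beta>2n$. Then $G(h_*)$ has the sign of $\beta_{n,p}-\beta$. If $G(h_*)\le0$, then $a<h_*<b$.
\end{lemma}

\begin{proof}
The sign of $G(h_*)$ is that of
\[
2\sqrt{(1+\kappa)ab}-(a+b-1)=1+\kappa a-\big(\sqrt b-\sqrt{(1+\kappa)a}\big)^2 .
\]
Since $b>a$, we have $\sqrt{(1+\kappa)a}-\sqrt b<\sqrt{1+\kappa a}$. The sign is therefore that of $\sqrt{(1+\kappa)a}+\sqrt{1+\kappa a}-\sqrt b$, which proves the first claim. The second follows because $G(h_*)\le0$ forces $V(h_*)>0$.
\end{proof}

Dots will denote derivatives along a straight line. The following test treats all values of $p$ together.

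\begin{lemma}\label{test}
Let $\ell\in C^2(\Omega)$. Suppose that for every point and every unit direction there is $X\in\R$ such that
\begin{equation}\label{C}
\mathcal C(X):=\ddot\ell+(\dot\ell-X)^2-\kappa X^2<0 .
\end{equation}
Then $\exp\ell$ is $p$-concave. Wherever $\ddot\ell<0$, condition (\ref{C}) holds with $X=\dot\ell$.
\end{lemma}

\begin{proof}
If $\kappa<1$, then $\min_X\mathcal C(X)=\ddot\ell-|p|\dot\ell^2$, and $p$-concavity is equivalent to $\ddot\ell\le|p|\dot\ell^2$. If $\kappa=1$, then (\ref{C}) gives $\ddot\ell<0$ whenever $\dot\ell=0$. Hence the minimum of $\ell$ on any segment is attained at an endpoint. The last statement is immediate.
\end{proof}

\section{Loss of concavity at sharp corners}\label{S3}

We use three standard facts. The first two are the Carleson estimate and a consequence of the boundary Harnack principle; see \cite[Chapter 11]{CS}. The third follows by comparison on a half-ball.

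\begin{enumerate}
\item[(F1)] Let $F$ be positive and harmonic in a Lipschitz domain, and vanish on the boundary near the boundary point $0$. For small $r$, its supremum on $B_r$ is at most $CF(x_r)$, provided $|x_r|$ and the distance from $x_r$ to the boundary are comparable with $r$.
\item[(F2)] A positive harmonic function in $\Gamma$ that vanishes continuously on $\partial\Gamma$ is a multiple of $Q$.
\item[(F3)] Let $\Omega'$ be convex, and let $\mathbf n$ be the inner unit normal of a supporting hyperplane at $z\in\partial\Omega'$. If $F$ vanishes continuously on $\partial\Omega'$ and $|F|+|\Delta F|\le M$ in $\Omega'\cap B_1(z)$, then $|F(x)|\le C_NM\,(x-z)\cdot\mathbf n$ in $\Omega'\cap B_{1/2}(z)$.
\end{enumerate}

\begin{lemma}\label{blow}
Suppose that $0\in\partial\Omega$ has exponent $\beta>2n$. There are radii $r=r(\sigma)\to0$ such that
\[
r^{-2n}\phi_n(rx)\to P_n(x)+Q(x)\qquad\text{for every }x\in\Gamma,\text{ as }\sigma\uparrow\lambda_1 .
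\]
\end{lemma}

\begin{proof}
We first show that $|\psi_k|\le CP_j$ in $\Omega$ for $0\le j\le k\le n$. For $j=0$ this is (\ref{bdd}). If it holds for $j-1$, then for $k\ge j$
\[
|\Delta\psi_k|\le|\psi_{k-1}|+\sigma|\psi_k|\le-C\Delta P_j .
\]
Since $\Omega\subset\Gamma$, the maximum principle gives the claim for $j$.

The functions $\psi_k^r(x)=r^{-2k}\psi_k(rx)$ therefore satisfy
\[
|\psi_k^r|\le CP_k,\qquad-\Delta\psi_k^r=\psi_{k-1}^r+r^2\sigma\psi_k^r .
\]
We claim that $\psi_k^r\to P_k$ as $r\to0$, locally uniformly in $\Gamma$ and uniformly in $\sigma$. This is clear for $k=0$. Assume it for $k-1$. Interior estimates give compactness, and every subsequential limit has the form $P_k+v$, with $v$ harmonic and $|v|\le CP_k$. Take $s\in(2k,\beta)$ and solve $-\Delta_\Sigma g-s(s+N-2)g=f_{k-1}$ with zero boundary values. Then $g\ge f_k$, and $\rho^sg$ is superharmonic. Hence $|v|\le CM^{2k-s}\rho^sg$ in $\Gamma\cap B_M$. Letting $M\to\infty$ gives $v=0$.

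Next fix $x_0\in\Omega$. Apply (F1) to the harmonic function $e(x)\exp(\sqrt{\lambda_1}\,x_{N+1})$ on $\Omega\times\R$. It shows that the functions $e(rx)/e(rx_0)$ remain bounded on bounded sets as $r\to0$. By interior estimates and (F3), their subsequential limits are positive harmonic functions vanishing on $\partial\Gamma$. By (F2),
\[
e(rx)/e(rx_0)\to Q(x)/Q(x_0).
\]
The positive continuous function $\chi(r)=r^{-2n}e(rx_0)$ on $(0,1]$ thus satisfies $\chi(r/2)/\chi(r)\to2^{2n-\beta}<1$. It follows that $\chi(r)\to0$ as $r\to0$. For small $\delta$ choose $r$ with $\chi(r)=\delta Q(x_0)$. Then $r\to0$ with $\delta$, and $r^{-2n}\delta^{-1}e(rx)\to Q(x)$. The lemma follows from (\ref{dec}).
\end{proof}

\begin{theorem}\label{loss}
Let $\Omega\subset\R^N$ be a bounded convex domain having a boundary point of exponent $\beta>\beta_{n,p}$. Then $\phi_n$ fails to be $p$-concave for every $\sigma<\lambda_1$ sufficiently close to $\lambda_1$.
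\end{theorem}

\begin{proof}
Suppose that $\phi_n$ is $p$-concave along a sequence $\sigma\uparrow\lambda_1$. This property passes to positive pointwise limits. Since $\beta_{n,p}>2n$, Lemma \ref{blow} shows that $P_n+Q$ is $p$-concave in $\Gamma$.

Choose a point $z\in\partial\Gamma$ nearest to some interior point. There is an interior tangent ball at $z$, so the tangent cone of $\Gamma$ at $z$ is a half-space $\{x\cdot\mathbf n>0\}$. Let $F$ be $P_n$ or $Q$. By (F3) and Hopf's lemma,
\[
F(z+x)\le Cx\cdot\mathbf n,\qquad F(z+y\mathbf n)\ge cy
\]
for small $|x|$ and small $y>0$. Along a common sequence $\varepsilon\to0$, the functions $\varepsilon^{-1}F(z+\varepsilon x)$ thus converge to positive harmonic functions on the half-space that vanish on its boundary. These limits have the form $c_F\,x\cdot\mathbf n$ with $c_F>0$. By homogeneity,
\[
\varepsilon^{-1}(P_n+Q)(sz+\varepsilon y\mathbf n)\to y\,g(s),\qquad g(s)=c_{P_n}s^a+c_Qs^b ,
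\]
for all $s,y>0$. Hence $y\,g(s)$ is $p$-concave in the quadrant.

The function $h=sg'/g$ takes every value in $(a,b)$ and satisfies $sh'=V(h)$. By Lemma \ref{poly}, $G(h_*)<0$ and $h(s_0)=h_*$ for some $s_0$. Restrict $\ell=\log(y\,g(s))$ to the line $\tau\mapsto(s_0(1+\tau),\,1-\kappa h_*\tau)$. At $\tau=0$,
\[
\dot\ell=(1-\kappa)h_*,\qquad
\ddot\ell=V(h_*)-h_*-\kappa^2h_*^2=-G(h_*)+\kappa(1-\kappa)h_*^2 .
\]
If $\kappa<1$, this gives $\ddot\ell>|p|\dot\ell^2$. If $\kappa=1$, it gives a strict local minimum along the line. Both contradict $p$-concavity.
\end{proof}

\section{Expansion of the iterates at a vertex}\label{S4}

In this section and the next, $\Omega$ is a convex polygon. Near a vertex of angle $\alpha$ we use polar coordinates with $0<\theta<\alpha$. Then
\[
\beta=\pi/\alpha>1,\qquad q=\sin\beta\theta,\qquad f_k''+4k^2f_k=-f_{k-1}.
\]
For $1\le k<\beta/2$, the function $f_k$ is concave and symmetric about $\alpha/2$. It has simple zeros at the endpoints, so $f_k/q$ is smooth and positive on $[0,\alpha]$.

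Put $D=\rho\,\partial_\rho$. We write $F=\cO(\rho^\gamma)$ if
\[
|D^i\partial_\theta^jF|\le C_{ij}\rho^\gamma\qquad(0<\rho\le r,\ 0\le\theta\le\alpha)
\]
for all $i,j\ge0$, with $r$ and $C_{ij}$ independent of $\sigma$. Corner expansions of the following kind are classical \cite{Gr}. We prove them because we need their uniformity in $\sigma$ and the signs of their terms.

\begin{lemma}\label{reg}
Let $\gamma>0$, $\gamma\ne\beta$. Near the vertex, let $v$ be continuous, smooth except at the vertex, bounded uniformly in $\sigma$, and zero on the two sides. If $\Delta_\sigma v=\cO(\rho^{\gamma-2})$, then $v=q\,\cO(\rho^{\min(\gamma,\beta)})$.
\end{lemma}

\begin{proof}
Suppose that $|\Delta v|\le C\rho^{s-2}$. If $0<s<\beta$, comparison with a multiple of $\rho^s\cos(s'(\theta-\alpha/2))$, where $s<s'<\beta$, gives $|v|\le C\rho^s$.

If $\beta<s<2\beta$, solve $g''+s^2g=1$ with $g(0)=g(\alpha)=0$. On a fixed small arc we have $|v|+|g|\le Cq$, by the boundary gradient estimate. Comparison with $C(MQ-\rho^sg)$, for large $M$, gives $|v|\le C\rho^\beta$.

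Now a bound $|v|\le C\rho^{s_0}$ implies $|\Delta v|\le C\rho^{s-2}$ for all $s\le\min(\gamma,s_0+2)$. Starting from $s_0=0$, finitely many comparisons yield $|v|\le C\rho^{\min(\gamma,\beta)}$. Schauder estimates on the sectors $r/2<\rho<2r$, dilated to unit size, bound all the derivatives. Finally, we can divide by $q$ because $v$ vanishes at its simple zeros.
\end{proof}

\begin{lemma}\label{expand}
There is $c_0>0$ such that
\begin{equation}\label{eexp}
e=c_0Q\Big(1-\frac{\lambda_1\rho^2}{4(\beta+1)}+\cO(\rho^{\min(4,\beta)})\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] if $\beta<2n$, then $\psi_n=Q\,\cO(1)$;
\item[(ii)] if $\beta=2n$, then $\psi_n=Q\,(c_1\log(1/\rho)+\cO(1))$ with $c_1>0$;
\item[(iii)] if $\beta>2n$, then $\psi_n=P_n(1+\cO(\rho^\varepsilon))$ for some $\varepsilon\in(0,1)$;
\item[(iv)] if $\beta\ge2n+3$, then $\psi_n=P_n(1+\cO(\rho^{5/2}))+n\sigma P_{n+1}$.
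\end{enumerate}
\end{lemma}

\begin{proof}
Separation of variables in a small sector $\rho<r$ gives
\[
e=\sum_{j\ge1}d_jJ_{j\beta}(\sqrt{\lambda_1}\rho)\sin j\beta\theta .
\]
The terms are uniformly bounded on $\rho=r$. The series and its derivatives in $D$ and $\partial_\theta$ therefore converge geometrically for $\rho\le r/2$. Since $e>0$, we have $d_1>0$. The power series of $J_\beta$ now gives (\ref{eexp}).

For (i), choose $s\in(0,2)$ with $(n-1)s<\beta<ns$. Start from $\psi_0=\cO(1)$ and apply Lemma \ref{reg} to $\psi_k$ with $\gamma=ks$, for $k=1,\dots,n$.

For (iii), take $0<\varepsilon<\min(1,\beta-2n)$ and put $v_k=\psi_k-P_k$. Then
\[
v_0=-e=\cO(\rho^\varepsilon),\qquad-\Delta_\sigma v_k=v_{k-1}+\sigma P_k .
\]
Apply Lemma \ref{reg} successively with $\gamma=2k+\varepsilon$.

For (iv), put instead $v_k=\psi_k-P_k-k\sigma P_{k+1}$. Then
\[
v_0=\cO(\rho^{5/2}),\qquad-\Delta_\sigma v_k=v_{k-1}+k\sigma^2P_{k+1},
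\]
and we use $\gamma=2k+5/2$.

For (ii), the proof of (iii) gives $\psi_{n-1}=P_{n-1}+\cO(\rho^{\beta-2+\varepsilon})$. Choose $c_1>0$ so that $f_{n-1}-2\beta c_1q$ is orthogonal to $q$. We can then solve $-g''-\beta^2g=f_{n-1}-2\beta c_1q$ with zero boundary values. The function $\widetilde P=c_1Q\log(1/\rho)+\rho^\beta g$ satisfies $-\Delta\widetilde P=P_{n-1}$. Apply Lemma \ref{reg} to $\psi_n-\widetilde P$ with $\gamma=\beta+\varepsilon$.
\end{proof}

\section{Concavity of the iterates on convex polygons}\label{S5}

The proof of Theorem \ref{loss} tested $P_n+Q$ only at the boundary of the cone. In the plane, the next two lemmas show that this test also controls the interior.

\begin{lemma}\label{ang}
If $1\le k<\beta/2$, then
\[
0\le\frac{2k}{\beta}\,\frac{q'}{q}\le\frac{f_k'}{f_k}\le\frac{q'}{q}\qquad\text{on }(0,\alpha/2].
\]
\end{lemma}

\begin{proof}
The upper bound says that $f_k/q$ is nonincreasing on $(0,\alpha/2]$. This is true for $k=0$; assume it for $k-1$. The Wronskian $W=f_kq'-f_k'q$ vanishes at $0$ and $\alpha/2$, and
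\[
\Big(\frac{f_k}{q}\Big)'=-\frac W{q^2},\qquad
\frac{W'}{q^2}=\frac{f_{k-1}}q-(\beta^2-4k^2)\frac{f_k}q .
\]
On a component of $\{W<0\}$, the function $W'/q^2$ is therefore decreasing. But $W$ vanishes at both ends of the component, so $W'$ is negative at some point and positive at a later one. This contradiction proves $W\ge0$.

For the lower bound put $Z=f_k'\sin\beta\theta-2kf_k\cos\beta\theta$. This function also vanishes at $0$ and $\alpha/2$. Two differentiations give
\[
-Z''-(\beta-2k)^2Z=f_{k-1}'\sin\beta\theta+2(\beta-k)f_{k-1}\cos\beta\theta\ge0 .
\]
The first Dirichlet eigenvalue of $(0,\alpha/2)$ is $4\beta^2>(\beta-2k)^2$. Hence $Z\ge0$.
\end{proof}

Along a line traversed with unit speed, put $\xi=\dot\rho/\rho$ and $\zeta=\dot\theta$. Then
\begin{equation}\label{line}
\xi^2+\zeta^2=\rho^{-2},\qquad\dot\xi=\zeta^2-\xi^2,\qquad\dot\zeta=-2\xi\zeta .
\end{equation}
For $F=\rho^{j+1}f(\theta)>0$ it follows that
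\begin{equation}\label{hom}
\frac{\ddot F}{F}=j(j+1)\xi^2+2j\frac{f'}{f}\,\xi\zeta+\Big(\frac{f''}{f}+j+1\Big)\zeta^2 .
\end{equation}
In particular, for every $\beta>1$,
\begin{equation}\label{logQ}
(\log Q)^{\cdot\cdot}=-(\beta-1)\xi^2-\Big(\xi+\frac{q'}q\zeta\Big)^2-\beta(\beta-1)\zeta^2\le-\frac{\beta-1}{\rho^2}.
\end{equation}

If $\beta>2n$, we define
\[
U=\delta P_n+c_0Q,\qquad L=\log U,\qquad t=\frac{c_0Q}{U},\qquad h=(1-t)a+tb .
\]
These functions satisfy
\begin{equation}\label{Dh}
DL=h+1,\qquad Dh=t(1-t)(b-a)^2=V(h).
\end{equation}

\begin{lemma}\label{model}
Let $2n<\beta\le\beta_{n,p}$ and $0<\theta\le\alpha/2$. Then
\begin{align}
\ddot L+(\dot L-h\xi)^2-\kappa h^2\xi^2&\le-G(h)\xi^2-2\zeta^2&&\text{if }\xi\zeta\le0,\label{m1}\\
\ddot L-\kappa\dot L^2&\le-\rho^{-2}&&\text{if }\xi\zeta>0.\label{m2}
\end{align}
\end{lemma}

\begin{proof}
Write $\mu=f_n'/f_n$, $\nu=q'/q$ and
\[
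\omega=(1-t)\mu+t\nu,\qquad E=V(h)\frac{\nu-\mu}{b-a}.
\]
Lemma \ref{ang} gives $0\le\mu\le\nu$ and
\[
(b-a)\omega-(h+1)(\nu-\mu)=\beta\mu-2n\nu\ge0 .
\]
Therefore
\begin{equation}\label{E}
0\le E\le\frac{V(h)\,\omega}{h+1}.
\end{equation}

Apply (\ref{hom}) to $P_n$ and $Q$, with $j=a$ and $j=b$. In both cases $f''\le-(j+1)^2f$, so the coefficient of $\zeta^2$ is at most $-2$. Averaging with weights $1-t$ and $t$ gives
\[
\dot L=(h+1)\xi+\omega\zeta,\qquad
\frac{\ddot U}{U}\le(h^2+h+V(h))\xi^2+2(h\omega+E)\xi\zeta-2\zeta^2 .
\]
Subtracting $\dot L^2$, we obtain
\begin{equation}\label{Ldd}
\ddot L\le(V(h)-h)\xi^2-(\xi+\omega\zeta)^2+2E\xi\zeta-2\zeta^2 .
\end{equation}
Since $\xi+\omega\zeta=\dot L-h\xi$ and $E\ge0$, this proves (\ref{m1}).

If $\xi\zeta>0$, we use $(\xi+\omega\zeta)^2\ge\xi^2+2\omega\xi\zeta$ and $\dot L^2\ge h^2\xi^2+2h\omega\xi\zeta$. Together with (\ref{Ldd}), these give
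\[
\ddot L-\kappa\dot L^2\le-(G(h)+1)\xi^2+2\big(E-(1+\kappa h)\omega\big)\xi\zeta-2\zeta^2 .
\]
By Lemma \ref{poly}, $G(h)\ge0$, that is, $V(h)\le h(1+\kappa h)$. The middle term is thus nonpositive by (\ref{E}), and (\ref{m2}) follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be a convex polygon, let $n\ge1$ and let $p\in[-\infty,0]$. There is $\sigma_0=\sigma_0(\Omega,n,p)\in(0,\lambda_1)$ such that, for every $\sigma\in(\sigma_0,\lambda_1)$, the iterate $\phi_n$ in (\ref{iter}) is $p$-concave if and only if every interior angle of $\Omega$ is at least $\pi/\beta_{n,p}$.
\end{theorem}

\begin{proof}
If some angle is smaller than $\pi/\beta_{n,p}$, Theorem \ref{loss} applies. Assume, then, that $\beta\le\beta_{n,p}$ at every vertex, and let $\sigma\ge\lambda_1/2$. We verify (\ref{C}) for $\ell=\log w$. Steps 1--3 do so for small $\delta$, in neighborhoods of the vertices that do not depend on $\delta$. Step 4 treats the rest of $\Omega$.

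\medskip\noindent\emph{Step 1: vertices with $\beta\le2n$.} By Lemma \ref{expand}, $w=QF$ with
\[
F=c_0+\delta c_1\log(1/\rho)+\cO(\rho)+\delta\,\cO(1),
\]
where $c_1=0$ if $\beta<2n$. For small $\rho$ and $\delta$ we have $F\ge c_0/2$, and $|(\log F)^{\cdot\cdot}|\le C(\rho+\delta)\rho^{-2}$ by (\ref{line}). Hence (\ref{logQ}) gives $\ddot\ell<0$ when $\rho$ and $\delta$ are small.

\medskip\noindent\emph{Step 2: vertices with $2n<\beta\le\beta_{n,p}$.} Measuring $\theta$ from the nearer side, we may assume $\theta\le\alpha/2$. We have $t=(1+\exp(-Y))^{-1}$, where
\[
Y=\log(c_0/\delta)+(b-a)\log\rho+\log(q/f_n).
\]
All derivatives of $Y$ of positive order in $D$ and $\partial_\theta$ are bounded and independent of $\delta$. Thus $t=\cO(1)$. By (\ref{eexp}) and Lemma \ref{expand}(iii),
\[
\ell=L+R,\qquad R=\cO(\rho^\varepsilon).
\]
In particular $|\dot R|\le C\rho^{\varepsilon-1}$ and $|\ddot R|\le C\rho^{\varepsilon-2}$.

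If $\xi\zeta>0$, take $X=\dot L$. By (\ref{m2}), $\mathcal C(X)\le-\rho^{-2}+\ddot R+\dot R^2$, which is negative for small $\rho$.

If $\xi\zeta\le0$, take $X=h\xi+\dot R$. By (\ref{m1}),
\begin{equation}\label{key}
\mathcal C(X)\le-G(h)\xi^2-2\zeta^2+\ddot R-2\kappa h\xi\dot R .
\end{equation}
When $\beta<\beta_{n,p}$, we have $G\ge G(h_*)>0$. The right side of (\ref{key}) is then at most $(-c+C\rho^\varepsilon)\rho^{-2}$, which is negative for small $\rho$.

\medskip\noindent\emph{Step 3: the critical angle.} It remains to estimate (\ref{key}) when $\beta=\beta_{n,p}$. In this case
\[
G(h)=(1+\kappa)(h-h_*)^2,\qquad b-a\ge1+2\sqrt{2n-1}\ge3 .
\]
By (\ref{eexp}) and Lemma \ref{expand}(iv), $R=R_1-R_2+\cO(\rho^{5/2})$, where
\[
R_1=n\sigma(1-t)\rho^2\frac{f_{n+1}}{f_n}>0,\qquad
R_2=\frac{\lambda_1t\rho^2}{4(\beta+1)}>0 .
\]
Note that $R=\cO(\rho^2)$ and $R_1+R_2\ge c\rho^2$. Put $\mathcal L=D^2-(1+2\kappa h)D$. By (\ref{line}), for small $\rho$,
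\begin{equation}\label{err}
\begin{split}
\ddot R-2\kappa h\xi\dot R&\le\xi^2\mathcal LR+C\rho^2(|\xi\zeta|+\zeta^2)\\
&\le(\mathcal LR+C\rho^4)\xi^2+\zeta^2 .
\end{split}
\end{equation}

For $F=\rho^{j+1}/U$, (\ref{Dh}) gives $DF=(j-h)F$ and $D^2F=((j-h)^2-V(h))F$. Hence
\[
\mathcal LF=\big[(j-a)(j-b)-(j-h)G'(h)\big]F .
\]
On each ray, $R_1$ and $R_2$ are constant multiples of such functions, with $j=a+2$ and $j=b+2$ respectively. Consequently
\[
\mathcal LR\le-2(b-a-2)R_1-2(b-a+2)R_2+C\rho^2|h-h_*|+C\rho^{5/2}.
\]
The first two terms add up to at most $-c\rho^2$. The third is at most $G(h)+C\rho^4$. Substituting into (\ref{err}) and (\ref{key}), we find
\[
\mathcal C(X)\le(-c\rho^2+C\rho^{5/2})\xi^2-\zeta^2<0
\]
for small $\rho$, uniformly in $\delta$.

\medskip\noindent\emph{Step 4: away from the vertices.} Let $d$ be the diameter of $\Omega$. The estimate of Andrews and Clutterbuck \cite[Theorem 1.5]{AC} implies that $\log e+\pi^2|x|^2/(2d^2)$ is concave on smooth strictly convex domains. By exhaustion the same holds on $\Omega$. Thus $(\log e)^{\cdot\cdot}\le-\pi^2/d^2$.

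Outside the fixed neighborhoods of the vertices, $e$ and $\psi_n$ are smooth up to the boundary, with bounds uniform in $\sigma$, by (\ref{bdd}) and Schauder estimates. Both vanish on the sides, where $\nabla e\ne0$ by Hopf's lemma. Therefore $\psi_n/e$ is uniformly bounded in $C^2$ on this set. Since $\ell=\log e+\log(1+\delta\psi_n/e)$, we get
\[
\ddot\ell\le-\pi^2/d^2+C\delta<0
\]
for small $\delta$. Lemma \ref{test} completes the proof.
\end{proof}

\section{Small shifts}\label{S6}

We now ask how large the shift can be before the first iterate loses quasiconcavity on some convex domain. Let $T$ be the torsion function of $\Omega$. Let $H_\Omega$ solve the Dirichlet heat equation with initial value $1$. Then
\begin{equation}\label{heat}
\phi_1(x)=\int_0^\infty\exp(\sigma\tau)H_\Omega(x,\tau)\,d\tau .
\end{equation}
By monotone convergence, the first iterates of an increasing exhaustion of $\Omega$ converge pointwise to $\phi_1$.

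The next lemma applies the concavity maximum principle of Korevaar \cite{Ko} and Kennington \cite{Ke}. We repeat their short argument because its hypotheses hold here only on the range of the solution.

\begin{lemma}\label{small}
If $\sigma\|T\|_\infty\le1/25$, then $\phi_1^{2/5}$ is concave.
\end{lemma}

\begin{proof}
By exhaustion we may assume that $\Omega$ is smooth and strictly convex. From $\phi_1\le(1+\sigma\|\phi_1\|_\infty)T$ we get $\sigma\phi_1\le1/24$. The function $v=\phi_1^{2/5}$ solves
\[
-\Delta v=B(v,|\nabla v|),\qquad B(s,m)=\frac{3m^2}{2s}+\frac25\big(s^{-3/2}+\sigma s\big).
\]
On the interval where $\sigma s^{5/2}\le1/24$, the function $B$ is strictly decreasing in $s$, and $s^2B$ is concave in $s$.

Put $z=(x+y)/2$ and $\bar v=(v(x)+v(y))/2$. Suppose that $\bar v-v(z)$ has a positive maximum on $\overline\Omega\times\overline\Omega$. There $x\ne y$, so $z\in\Omega$. By Hopf's lemma $v$ has infinite inner normal derivative, so $x,y\in\Omega$ as well. The gradients of $v$ at $x,y,z$ then agree; call their length $m$. Move $x$ and $y$ in a common coordinate direction with speeds $v(x)$ and $v(y)$, and sum the second derivative tests. This gives
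\[
\bar v^2B(v(z),m)\le\tfrac12v(x)^2B(v(x),m)+\tfrac12v(y)^2B(v(y),m)\le\bar v^2B(\bar v,m),
\]
which contradicts $v(z)<\bar v$.
\end{proof}

\begin{theorem}
Let $s_N$ be the largest $s\in[0,1]$ such that $\phi_1$ is quasiconcave whenever $\Omega\subset\R^N$ is a bounded convex domain and $0<\sigma<s\lambda_1(\Omega)$. There is an absolute constant $C$ such that
\[
\frac1{25(4+3N\log2)}\le s_N\le\frac CN\qquad(N\ge2).
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{small} and the inequality $\lambda_1\|T\|_\infty\le4+3N\log2$ of van den Berg and Carroll \cite{BC}.

For the upper bound we may assume $K=N-2\ge1$. By Theorem \ref{loss}, we can fix a triangle $\Omega_0$ and a shift $\sigma<\lambda_1(\Omega_0)$ whose first iterate is not quasiconcave. This failure is a strict inequality between its values at three collinear points.

Let $\Omega=\Omega_0\times\Omega_1$, where $\Omega_1\subset\R^K$ is the centered ball of radius $M\sqrt K$. Then $H_\Omega=H_{\Omega_0}H_{\Omega_1}$. Comparison with the caloric function $1-(|y|^2+2K\tau)/(KM^2)$ gives
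\[
1-2\tau/M^2\le H_{\Omega_1}(0,\tau)\le1 .
\]
By (\ref{heat}), as $M\to\infty$ the values $\phi_1(x,0)$ tend to those of the first iterate on $\Omega_0$, uniformly in $K$. We can thus fix $M$, independently of $K$, so that $\phi_1$ is not quasiconcave on $\Omega$.

The identity $K\int v^2=-2\int v\,y\cdot\nabla v$ on $H_0^1(\Omega_1)$ and the Cauchy--Schwarz inequality give $\lambda_1(\Omega)\ge\lambda_1(\Omega_1)\ge K/(4M^2)$. Hence $s_N\le4M^2\sigma/(N-2)$.
\end{proof}

\section{Examples}\label{S7}

\subsection{Convex polygons}

The two extreme cases of (\ref{crit}) are
\[
\beta_{n,-\infty}=6n-1+4\sqrt{n(2n-1)},\qquad\beta_{n,0}=2n+1+2\sqrt{2n-1}.
\]
Table \ref{tab} lists the first critical angles.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}\hline
$n$&1&2&3&4&5\\\hline
quasiconcavity&$20^\circ$&$8.65^\circ$&$5.54^\circ$&$4.08^\circ$&$3.22^\circ$\\
log-concavity&$36^\circ$&$21.27^\circ$&$15.69^\circ$&$12.59^\circ$&$10.59^\circ$\\\hline
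\end{tabular}
\caption{Critical angles. The values for $n=1$ are exact; the others are rounded.}\label{tab}
\end{table}

For instance, take a triangle whose smallest angle is $5^\circ$ and a shift sufficiently close to $\lambda_1$. The first quasiconcave iterate after $\phi_0$ is $\phi_4$, and the first log-concave one is $\phi_{13}$. Moving the shift still closer to $\lambda_1$ makes the uniform error $\|w-e\|_\infty$ arbitrarily small after a single step, but it does not change these two numbers.

\subsection{Unit cube}

At a vertex of $(0,1)^N$ we have $Q=x_1\cdots x_N$, so $\beta=N$. By Theorem \ref{loss}, for shifts sufficiently close to $N\pi^2$ the first iterate is not log-concave if $N\ge6$, and it is not quasiconcave if $N\ge10$. We do not claim that these dimensions are the smallest possible.

\subsection{Smooth planar domains}

Fix a triangle and a shift for which $\phi_1$ is not quasiconcave, and exhaust the triangle by smooth uniformly convex domains. By (\ref{heat}), quasiconcavity eventually fails on these domains too. On them, $v=\sigma\phi_1$ is the unique Dirichlet solution of $-\Delta v=\sigma(1+v)$, and it is strictly stable because $\sigma<\lambda_1$. After a dilation, this extends the counterexamples of \cite{Z1} for $(1+v)^m$ to the endpoint $m=1$.

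\section{Final comments}\label{S8}

The critical angles are not tied to the choice $\phi_0=1$. Suppose that $\phi_0=u$ is smooth and positive on $\overline\Omega$. Then the proofs of Lemma \ref{blow} and of Lemma \ref{expand}(i)--(iii) apply with $P_k$ replaced by $u(0)P_k$. Theorem \ref{loss} therefore remains valid, and so does Theorem \ref{main} unless the smallest angle equals $\pi/\beta_{n,p}$. In that case the derivatives of $u$ at the vertex would enter Step 3.

We have proved sufficiency only for polygons and only for shifts near $\lambda_1$. We do not know whether $\phi_1$ is quasiconcave for every $\sigma\in(0,\lambda_1)$ on a triangle with all angles at least $20^\circ$. The sharp condition for polytopes in dimension $N\ge3$ is also left open. It may involve more than the exponents of the tangent cones, since Lemma \ref{ang} relies on having a single angular variable.

\begin{thebibliography}{99}

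\bibitem{AC} B. Andrews and J. Clutterbuck, Proof of the fundamental gap conjecture, J. Amer. Math. Soc. 24 (2011), 899--916.

\bibitem{ACH} B. Andrews, J. Clutterbuck and D. Hauer, Non-concavity of Robin eigenfunctions, arXiv:1711.02779.

\bibitem{BC} M. van den Berg and T. Carroll, Hardy inequality and $L^p$ estimates for the torsion function, Bull. London Math. Soc. 41 (2009), 980--986.

\bibitem{BEGM} R. J. Biezuner, G. Ercole, B. L. Giacchini and E. M. Martins, Eigenvalues and eigenfunctions of the Laplacian via inverse iteration with shift, arXiv:1011.3266.

\bibitem{Bi} I. Birindelli, Hopf's lemma and anti-maximum principle in general domains, J. Differential Equations 119 (1995), 450--472.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976), 366--389.

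\bibitem{CS} L. Caffarelli and S. Salsa, \emph{A Geometric Approach to Free Boundary Problems}, American Mathematical Society, 2005.

\bibitem{Gr} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{HN} F. Hamel and N. Nadirashvili, Log-concavity and anti-maximum principles for semilinear and linear elliptic equations, arXiv:2506.20250.

\bibitem{HNS} F. Hamel, N. Nadirashvili and Y. Sire, Convexity of level sets for elliptic problems in convex domains or convex rings: two counterexamples, Amer. J. Math. 138 (2016), 499--527.

\bibitem{Ke} A. U. Kennington, Power concavity and boundary value problems, Indiana Univ. Math. J. 34 (1985), 687--704.

\bibitem{Ko} N. J. Korevaar, Convex solutions to nonlinear elliptic and parabolic boundary value problems, Indiana Univ. Math. J. 32 (1983), 603--614.

\bibitem{ML} L. G. Makar-Limanov, Solution of Dirichlet's problem for the equation $\Delta u=-1$ in a convex region, Math. Notes 9 (1971), 52--53.

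\bibitem{Z1} Y. R.-Y. Zhang, Strictly stable solutions in uniformly convex planar domains may have nonconvex superlevel sets, arXiv:2607.06031.

\bibitem{Z2} Y. R.-Y. Zhang, A short survey on the convexity of level sets for divergence-form elliptic equations, arXiv:2610.39391.

\end{thebibliography}

\end{document}
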